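# Directed Information under Vanishing Noise: The Limit Is Not Zero

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a smooth network dynamical system with independent Gaussian noise injected at its nodes. Without noise, delay embedding can force every directed information to vanish, and it has been suggested that the measure therefore fades as the noise is reduced. We compute the limit and show that it does not. Directed information converges to the Granger causality of the tangent linear system, up to an error bounded by the positive Lyapunov exponents in the unobservable directions. The upper bound is sharp, and the error is zero whenever the conclusion of Takens' theorem holds. No hyperbolicity, invertibility or regularity of the invariant measure is assumed. We then identify a mechanism that does hide edges. Under mild nondegeneracy conditions, a node that is much quieter than the rest of the network emits directed information at a limiting rate equal to the positive part of its conditional Lyapunov exponent. We also find the limit on each of its edges.**

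## I. Introduction

Directed information [2], or transfer entropy [3], is a standard tool for recovering a network from time series. When all transition probabilities are positive and no variable is latent, its support is the causality graph [4]. Deterministic systems behave differently. By Takens' theorem [5], the past of one variable can determine the entire state, and then no other variable improves its prediction [6]. Rahimzamani and Kannan [1] concluded that directed information loses its power in the deterministic limit, and they introduced restricted directed information (RDI) as a remedy.

This argument evaluates directed information at zero noise. The question that we study is what it converges to as the noise tends to zero. Consider the system on the torus

$$
\begin{aligned}
X_1(t+1)&=2X_1(t)+X_2(t)+\varepsilon N_1(t+1),\\
X_2(t+1)&=X_1(t)+X_2(t)+\varepsilon N_2(t+1)\pmod 1 .
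\end{aligned}\tag{1}
$$

At $\varepsilon=0$, two lags of $X_2$ determine the state, so $\mathrm{DI}(X_1\to X_2)=0$. However, the limit as $\varepsilon\to0$ is $\frac12\log(3+\sqrt5)$. The lags reconstruct $X_1$ only up to an error of order $\varepsilon$, and directed information compares this error with noise of the same order.

We determine the limit for nonlinear systems, with any conditioning set and with latent nodes allowed (Theorem III.1). The only obstruction to the formula is expansion in directions that the delay coordinates fail to see. Thus Takens' embedding property guarantees the formula. It also follows that a threshold independent of the noise level recovers all edges that act on the limiting measure (Corollary III.5).

We next consider the semi-deterministic setting of [1], with one node receiving no noise, or negligible noise compared with the others. Here the limit has a threshold. The outgoing edges of that node survive exactly when its conditional Lyapunov exponent is positive, and its total outflow then equals that exponent (Theorem IV.1). This is the exponent that governs synchronization in the work of Pecora and Carroll [12].

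For linear Gaussian systems, the equivalence of transfer entropy and Granger causality is due to [7], and Riccati formulas are given in [8], [9]. For nonlinear diffusions, [10] averages the Granger causalities of linearizations frozen at single points, and cautions that this average need not equal the transfer entropy. Our result shows that, in discrete time, linearizing along orbits gives the exact small-noise limit. Picard [11] justified the extended Kalman filter under detectability conditions that make the filtering error tend to zero. We do not need the error to vanish, and the observations may leave the hidden state ambiguous forever.

The linear case of the outflow formula is the Bode-type identity of [13]. Logarithmic Jacobians give lower bounds on data rates in nonlinear control [14], and a link between conditional exponents and information rates was proposed in [15]. We are not aware of an earlier proof of either of our limits for nonlinear networks with feedback.

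The proofs borrow several ideas. We use Birch's lower bound for hidden Markov entropy [16], and our upper bound is modeled on Ruelle's inequality [17]. Section IV uses a partition of the kind introduced by Mañé [18], together with folding entropy [19].

## II. Assumptions, Definitions and Notations

Each node $k\in[m]$ takes values in a line or a circle, and $M$ is the product of these spaces. The transition function $g:M\to M$ is $C^1$. Its derivative is uniformly continuous and satisfies $\|Dg\|\le L$, where $L\ge1$. We consider stationary solutions of

$$X(t+1)=g(X(t))+\varepsilon N(t+1),\qquad t\in\mathbb Z,\tag{2}$$

where $N(t+1)$ is standard Gaussian and independent of the past. Unequal noise levels with fixed ratios reduce to (2) by rescaling the coordinates.

Let $\mu_\varepsilon$ be the law of $X(0)$. All limits $\varepsilon\to0$ are taken along a sequence for which the second moments of $\mu_\varepsilon$ are bounded and $\mu_\varepsilon\to\mu$ weakly. Such sequences exist, for example, when the real-valued components of $g$ are bounded. The measure $\mu$ is $g$-invariant. We write $x_t=g^t(x)$. When negative times occur, $(x_t)_{t\in\mathbb Z}$ is the stationary two-sided orbit with marginal $\mu$, which is ergodic if $\mu$ is.

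We use $h$ for differential entropy and $H$ for discrete entropy, and put $h_\varepsilon=\frac12\log(2\pi e\varepsilon^2)$. One noise coordinate has entropy $h_\varepsilon$ on a line and $h_\varepsilon+o(1)$ on a circle.

**Directed information:**

For a set $S$ of observed nodes with complement $\bar S$, write $Y_t=X_S(t)$ and $U_t=X_{\bar S}(t)$. Let $Y_s^t=(Y_s,\dots,Y_t)$ and $Y^t=Y_{-\infty}^t$. For disjoint $B,B'\subset S$, define

$$\Delta_S(B|B')=h\big(X_B(1)\mid X_{B'}(1),Y^0\big)-|B|h_\varepsilon ,$$

omitting $B'$ when it is empty. Given $i\ne j$ and $Z\subset[m]\setminus\{i,j\}$, put $S=Z\cup\{j\}$ and $S'=S\cup\{i\}$. The directed information rate is

$$\mathrm{DI}(X_i\to X_j|X_Z)=I\big((X_i(t))_{t\le0};X_j(1)\mid Y^0\big)=\Delta_S(j)-\Delta_{S'}(j).\tag{3}$$

We write $\mathrm{DI}_{ij}$ when $Z=[m]\setminus\{i,j\}$.

The definition in [1] averages over a horizon $T$. By the chain rule and the Markov property, each of its two entropy averages exceeds its limit by an amount between $0$ and $I(X(0);X(1))/T\le(m\log(1/\varepsilon)+O(1))/T$. So Theorem III.1 also holds for that definition whenever $T/\log(1/\varepsilon)\to\infty$.

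**Tangent Granger causality:**

The tangent system at $x$ is the Gaussian process

$$\xi(0)=0,\qquad \xi(t+1)=Dg(x_t)\xi(t)+N(t+1).$$

For $j\in S$, let

$$\gamma_{S,n}(j)=\frac12\int\log\operatorname{Var}\big(\xi_j(n)\mid\xi_S(1),\dots,\xi_S(n-1)\big)\,d\mu(x).$$

Conditioning also on $\xi(1)$ and using the invariance of $\mu$ gives $\gamma_{S,n+1}\ge\gamma_{S,n}\ge0$. Let $\gamma_S(j)$ be the limit, which we will show is finite, and define

$$\mathrm{GC}(i\to j|Z)=\gamma_S(j)-\gamma_{S'}(j).$$

**Unobservable expansion:**

The tangent vectors that no delay coordinate of $S$ detects form the subspace

$$V_S(x)=\{v:\ (Dg^t(x)v)_S=0\text{ for all }t\ge0\}\subset\mathbb R^{\bar S}.$$

It satisfies $Dg(x)V_S(x)\subset V_S(x_1)$. For a linear map $F$, let $\varphi(F)=\max_{l\ge0}\log\|\wedge^lF\|$, which is the sum of $\log^+$ of its singular values. This function is nonnegative and subadditive under composition. Define

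$$\Lambda_S=\inf_{q\ge1}\frac1q\int\varphi\big(Dg^q(x)|_{V_S(x)}\big)\,d\mu(x).$$

This is the integrated sum of the positive Lyapunov exponents on $V_S$. Note that $0\le\Lambda_{S'}\le\Lambda_S$.

Section III treats systems with noise at every node. Section IV treats a quiet node, and Section V gives examples.

## III. Noise at Every Node

**Definition III.1.** *A set $S$ has* Property D *if $\Lambda_S=0$.*

If a delay map of the nodes in $S$ is an embedding of $M$, or just an immersion $\mu$-almost everywhere, then $V_S=0$ almost everywhere and Property D holds. It also holds for every $S$ when $\mu$ has no positive Lyapunov exponent.

**Theorem III.1.** (a) *For every system of Section II, $\mathrm{GC}=\mathrm{GC}(i\to j|Z)$ is finite, and $\mathrm{DI}=\mathrm{DI}(X_i\to X_j|X_Z)$ satisfies*

$$\mathrm{GC}-\Lambda_{S'}\le\liminf_{\varepsilon\to0}\mathrm{DI}\le\limsup_{\varepsilon\to0}\mathrm{DI}\le\mathrm{GC}+\Lambda_S .$$

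*In particular, if $Z\cup\{j\}$ has Property D, then $\mathrm{DI}\to\mathrm{GC}$.*

(b) *The term $\Lambda_S$ cannot be replaced by $\theta\Lambda_S$ for any constant $\theta<1$.*

Linearization is valid over a fixed time window from a known state, whereas (3) involves an infinite past and an unknown state. We bridge this gap by revealing a noisy copy of the hidden state at the start of a window. Stationarity lets us bound the information in this copy by the uncertainty generated within the window.

### A. Finite windows

**Lemma III.2.** *For fixed $n$ and any set $\mathcal I\subset[m]\times[n]$ of node–time pairs,*

$$h(X_{\mathcal I}\mid X(0))-|\mathcal I|\log\varepsilon\ \longrightarrow\ \int h(\xi_{\mathcal I})\,d\mu .$$

*Proof.* Condition on $X(0)=x$, lift the circles to lines, and put $\eta(t)=(X(t)-x_t)/\varepsilon$. Then

$$\eta(t+1)=Dg(x_t)\eta(t)+\rho_t+N(t+1),\qquad|\rho_t|\le|\eta(t)|\,\omega(\varepsilon|\eta(t)|),\tag{4}$$

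where $\omega$ is a bounded modulus of continuity for $Dg$. Since $|\eta(t)|\le\sum_{s=1}^tL^{t-s}|N(s)|$, dominated convergence gives $\mathbb E|\rho_t|^2\to0$ uniformly in $x$. Hence $\eta-\xi\to0$ in $L^2$. The relative entropy $D(\eta\|\xi)=\frac12\sum_{t<n}\mathbb E|\rho_t|^2$ also tends to zero, and so does that of every marginal.

Let $p_x$ be the Gaussian density of $\xi_{\mathcal I}$. Its covariance is continuous in $x$, and is bounded above and below uniformly in $x$. Therefore

$$h(\eta_{\mathcal I})=-\mathbb E\log p_x(\eta_{\mathcal I})-D(\eta_{\mathcal I}\|\xi_{\mathcal I})\to h(\xi_{\mathcal I})$$

uniformly in $x$. The limit is bounded and continuous, so we may integrate using $\mu_\varepsilon\to\mu$.

Finally, given $x$, the lifted coordinates are determined by their projections and by $\varepsilon\eta$ rounded to whole turns of the circles. This integer vector tends to zero in $L^1$ uniformly in $x$, so its entropy is $o(1)$. Lifting thus changes the entropies by $o(1)$. □

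The next lemma will also be used in Section IV. We therefore allow the nodes of $\bar S$ to have noise level $r_\varepsilon\varepsilon$, where $0\le r_\varepsilon\le1$ and $r_\varepsilon\to r$.

Let $A_t$ and $C_t$ be the $(\bar S,\bar S)$ and $(S,\bar S)$ blocks of $Dg(x_t)$. Let $\zeta$ solve the tangent equation with noise $(N_S,rN_{\bar S})$, starting from $\zeta_S(0)=0$ and an independent standard Gaussian $\zeta_{\bar S}(0)$. The Kalman recursion for $Q_t=\operatorname{Cov}(\zeta_{\bar S}(t)\mid\zeta_S(1),\dots,\zeta_S(t))$ is

$$Q_0=I,\qquad Q_{t+1}=A_tQ_t(I+C_t^TC_tQ_t)^{-1}A_t^T+r^2I .\tag{5}$$

The prediction error of $\zeta_S(t+1)$ has covariance $I+C_tQ_tC_t^T$. Let $G_t(B)$ be half the log-determinant of its $B\times B$ block, with $G_t(\emptyset)=0$.

**Lemma III.3.** *For every $n\ge1$ and disjoint $B,B'\subset S$,*

$$\limsup_{\varepsilon\to0}\Delta_S(B|B')\le\frac1n\int\Big[\sum_{t=0}^{n-1}\big(G_t(B\cup B')-G_t(B')\big)+\frac12\log\det(I+Q_n)\Big]d\mu .$$

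*Proof.* Put $R_t=U_t+\varepsilon W_t$, where the $W_t$ are independent standard Gaussian vectors, independent of $X$ and $N$. Stationarity and the chain rule give

$$n\,h\big(X_B(1)\mid X_{B'}(1),Y^0\big)\le\sum_{t=1}^nh\big(X_B(t)\mid X_{B'}(t),Y_0^{t-1},R_0\big)+I(R_0;Y_1^n\mid Y^0).\tag{6}$$

Stationarity also gives $h(R_0|Y^0)=h(R_n|Y^n)$. Hence

$$
\begin{aligned}
I(R_0;Y_1^n\mid Y^0)&=h(R_n\mid Y^n)-h(R_0\mid Y^n)\\
&=h(R_n\mid R_0,Y^n)-h(R_0\mid R_n,Y^n)\\
&\le h(R_n\mid R_0,Y_0^n)-|\bar S|h_\varepsilon+o(1).
\end{aligned}\tag{7}
$$

In the last step we conditioned the subtracted term on $U_0$. All these entropies are finite, because of the added noise and the moment assumption.

Every remaining entropy is conditioned on the point $\hat x=(Y_0,R_0)$. Put $\eta(t)=(X(t)-g^t(\hat x))/\varepsilon$, with lifts chosen so that $\eta(0)=(0,-W_0)$. Lifting again costs $o(1)$. The expansion (4) holds along the orbit of $\hat x$, with noise $(N_S,r_\varepsilon N_{\bar S})$. Moreover, $\hat x-X(0)\to0$, and $X(0)$ is independent of $W$ and of the future noise. Thus $(\hat x,\eta,W_n)$ converges in law to $(x,\zeta,W_n)$ with $x\sim\mu$, and $|\eta|^2$ is uniformly integrable.

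A conditional entropy is at most the cross-entropy against any conditional density. For each entropy remaining in (6) and (7), use the corresponding Gaussian conditional density of the process $\zeta$ based at $\hat x$, with $R_n$ corresponding to $\zeta_{\bar S}(n)+W_n$. The conditional covariances are at least $I$, even if $r=0$. The logarithms of these densities are quadratic polynomials whose coefficients are bounded and continuous in $\hat x$. Hence the cross-entropies converge to the integrated Gaussian conditional entropies.

After subtracting the noise entropies, the terms in (6) contribute $G_{t-1}(B\cup B')-G_{t-1}(B')$, and (7) contributes $\frac12\log\det(I+Q_n)$. □

### B. The cost of revealing the state

**Lemma III.4.** *If $r=1$, then $\displaystyle\limsup_{n\to\infty}\frac1{2n}\int\log\det(I+Q_n)\,d\mu\le\Lambda_S$.*

*Proof.* Subtract from $\zeta$ the terms that are known linear functions of the observations. Then $Q_n=\operatorname{Cov}(u_n\mid y_1,\dots,y_n)$ for the system

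$$u_{t+1}=A_tu_t+w_{t+1},\qquad y_{t+1}=C_tu_t+v_{t+1},$$

where $u_0$ and all $w_t,v_t$ are independent standard Gaussian vectors. Let $\Pi_t$ be the orthogonal projection onto $V_S(x_t)$, and let $d=|\bar S|$. We construct an estimate of $u_n$ from $y_1,\dots,y_n$.

We first estimate the observable part. Let $M_k$ be the set of $x$ such that

$$\sum_{t<k}|C_tA_{t-1}\cdots A_0v|^2\ge|v|^2/k\quad\text{for all }v\in\mathbb R^{\bar S}\text{ orthogonal to }V_S(x).$$

These sets increase to $M$. By Birkhoff's theorem, almost every orbit visits some $M_k$ with positive limiting frequency. Fix such an orbit and such a $k$. The longest stretch of $[0,n]$ without a visit has length $o(n)$.

At a visit time $s\le n-k$, least squares applied to $y_{s+1},\dots,y_{s+k}$ estimates $(I-\Pi_s)u_s$ with mean square error bounded in terms of $k,m,L$. By the invariance of $V_S$,

$$(I-\Pi_{t+1})u_{t+1}=(I-\Pi_{t+1})\big(A_t(I-\Pi_t)u_t+w_{t+1}\big).$$

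Use this equation to propagate the estimate from the latest such visit, or from the zero estimate at time $0$. We obtain estimates $\tilde u_t$ of $(I-\Pi_t)u_t$ with mean square error $e^{o(n)}$, uniformly over $t\le n$.

Now set $\hat u_0=0$ and $\hat u_{t+1}=A_t\Pi_t\hat u_t+A_t\tilde u_t$. Write $\Phi_{s,t}=A_{t-1}\Pi_{t-1}\cdots A_s\Pi_s$, with $\Phi_{t,t}=I$. Then

$$u_n-\hat u_n=\sum_{t=0}^n\Phi_{t,n}z_t,\qquad\text{where }\sum_t\mathbb E|z_t|^2\le e^{o(n)}.$$

By Cauchy–Schwarz and the optimality of the conditional mean,

$$I+Q_n\preceq e^{o(n)}\Gamma_n,\qquad\Gamma_n=\sum_{t=0}^n\Phi_{t,n}\Phi_{t,n}^T\succeq I .$$

Also $Q_n\preceq(n+1)L^{2n}I$. So the positive part of $\frac1n(\log\det(I+Q_n)-\log\det\Gamma_n)$ tends to zero boundedly, and it suffices to treat $\Gamma_n$.

By Cauchy–Binet, $\det\Gamma_n$ is a sum of at most $(d(n+1))^d$ squared determinants. Each has columns $\Phi_{t_l,n}e_{i_l}$, where the $e_{i_l}$ are coordinate vectors and $t_1\le\dots\le t_d\le t_{d+1}:=n$. Inserting the columns in time order bounds its absolute value by $\prod_{l=1}^d\|\wedge^l\Phi_{t_l,t_{l+1}}\|$.

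Fix $q$ and cut time into blocks of length $q$. As $\varphi$ is nonnegative and subadditive, the logarithm of this product is at most

$$\sum_{b\ge0:\ (b+1)q\le n}\varphi(\Phi_{bq,(b+1)q})+2qd^2\log L .$$

Integrating gives $\limsup_n\frac1{2n}\int\log\det\Gamma_n\,d\mu\le\frac1q\int\varphi(\Phi_{0,q})\,d\mu$. Since $\varphi(\Phi_{0,q})=\varphi(Dg^q|_{V_S})$, taking the infimum over $q$ proves the lemma. □

*Proof of Theorem III.1(a).* By conditioning, the Markov property and Lemma III.2,

$$\Delta_S(j)\ge h\big(X_j(n)\mid Y_1^{n-1},X(0)\big)-h_\varepsilon\ \longrightarrow\ \gamma_{S,n}(j).$$

Hence $\liminf\Delta_S(j)\ge\gamma_S(j)$. Lemma III.3 with $n=1$ now shows that $\gamma_S(j)$ is finite.

Given $\xi_S(1)$, the process $\xi(1+\cdot)$ based at $x$ is a translate of the process $\zeta$ based at $x_1$. Therefore $\int G_t(\{j\})\,d\mu=\gamma_{S,t+2}(j)\le\gamma_S(j)$. Letting $n\to\infty$ in Lemma III.3 and applying Lemma III.4, we obtain

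$$\gamma_S(j)\le\liminf\Delta_S(j)\le\limsup\Delta_S(j)\le\gamma_S(j)+\Lambda_S .$$

Apply this to both $S$ and $S'$ in (3). □

### C. Sharpness

*Proof of Theorem III.1(b).* On $(\mathbb R/\mathbb Z)\times\mathbb R^2$, take

$$g(u,z,w)=(2u,\ 0,\ \kappa\sin z\cos2\pi u),\qquad\kappa>0,$$

and let $S=\{2,3\}$. The stationary $U_t$ is uniform, and $\mu=\mathrm{Leb}\times\delta_0\times\delta_0$. On the support of $\mu$ we have $C_t=0$. So $\mathrm{GC}(1\to3|2)=0$ and $\Lambda_S=\log2$.

Let $b_t=\operatorname{sign}\cos2\pi U_t$. Replacing $U_t$ by $U_t+\frac12$ flips $b_t$ and preserves the joint law of $U_t$ with its future. Hence the $b_t$ are independent fair signs. The guess $\operatorname{sign}(X_2(t)X_3(t+1))$ for $b_t$ has an error probability $p_\varepsilon$ that converges to

$$p(\kappa)=\mathbb P\big(N'>\kappa|N\cos2\pi U_0|\big),$$

where $N,N'$ are independent standard Gaussians, independent of $U_0$.

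The process $U$ is autonomous, and $X_2$ is pure noise. Writing $H_2$ for binary entropy, Fano's inequality gives

$$n\,\mathrm{DI}_{13}=I(U_0^{n-1};Y_1^n\mid Y^0)\ge I(b_0^{n-1};Y_1^n\mid Y^0)\ge n\log2-I(U_0;Y^0)-nH_2(p_\varepsilon).$$

Here $I(U_0;Y^0)\le I(U_0;U_{-1})<\infty$. Divide by $n$, let $n\to\infty$, and then let $\varepsilon\to0$. This gives $\liminf\mathrm{DI}_{13}\ge\log2-H_2(p(\kappa))$, and $p(\kappa)\to0$ as $\kappa\to\infty$. □

### D. The causality graph

Fix a node $i$ and let $S=[m]\setminus\{i\}$. Write $\partial_i$ for the derivative in its coordinate, and put

$$a=\partial_ig_i,\qquad c_j=\partial_ig_j,\qquad s=\sum_{j\ne i}c_j^2 .$$

We abbreviate $a_t=a(x_t)$ and $s_t=s(x_t)$. Call an edge $(i,j)$ *active* if $\mu(c_j\ne0)>0$.

**Corollary III.5.** (a) *For every $\mu$, $\liminf\mathrm{DI}_{ij}\ge\frac12\int\log(1+c_j^2)\,d\mu$. If all edges are active, one positive threshold therefore separates edges from non-edges for all small $\varepsilon$.*

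(b) *Suppose $\mu$ is ergodic and $i$ has an active outgoing edge. Then, for every $j\ne i$,*

$$\mathrm{DI}_{ij}\to\frac12\mathbb E\log\big(1+c_j(x_0)^2P_0\big),\qquad P_{t+1}=1+\frac{a_t^2P_t}{1+s_tP_t},\tag{8}$$

*where $P_0$ is the increasing limit of the solutions started from $0$ at time $-n$.*

*Proof.* Here $S'=[m]$, so $\gamma_{S'}(j)=\Lambda_{S'}=0$. The integral in (a) is $\gamma_{S,2}(j)$, and $\mathrm{DI}_{ij}=0$ for a non-edge. This proves (a).

In (b), almost every orbit has $s_t>0$ at some positive time and at some negative time. At the positive time, $V_S(x_t)=0$, so $Dg^q|_{V_S(x)}=0$ for all large $q$. Bounded convergence gives $\Lambda_S=0$. At the negative time, $P_{t+1}\le1+a_t^2/s_t$, so $P_0<\infty$. The scalar Kalman recursion and monotone convergence identify $\gamma_S(j)$ with (8). □

The fully conditioned RDI of [1] equals $h(X_j(1)|Y_0)-h(X_j(1)|X(0))$, which is at least $\mathrm{DI}_{ij}$. It therefore obeys the same lower bound, even when $\mu$ is a point mass and the noiseless process carries no information.

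## IV. Semi-deterministic Systems

We now give node $i$ the noise level $r_\varepsilon\varepsilon$, where $r_\varepsilon\to0$ and $r_\varepsilon=0$ is allowed. The other nodes keep the level $\varepsilon$. We use the notation of Section III-D, and assume that the limit $\mu$ of the new stationary laws is ergodic. Define the total outflow and the conditional Lyapunov exponent by

$$\mathrm{DI}_i=I(U_0;Y_1\mid Y^0),\qquad\lambda=\int\log|a|\,d\mu\in[-\infty,\infty).$$

Then $0\le\mathrm{DI}_{ij}\le\mathrm{DI}_i$. Also $\mathrm{DI}_i=\Delta_S(S)+o(1)$ and $\mathrm{DI}_{ij}=\Delta_S(j)+o(1)$.

**Definition IV.1.** *Node $i$ has* Property E *if:*

1. *it has an active outgoing edge;*
2. *$a$ is Lipschitz, and $\lambda_\varepsilon:=\int\log|a|\,d\mu_\varepsilon\to\lambda$;*
3. *$h(U_0|Y_0)>-\infty$ for each $\varepsilon$.*

The convergence in condition 2 is automatic if $|a|$ is bounded away from zero. Condition 3 is automatic if $r_\varepsilon>0$. It is a continuous version of the requirement in [1] that $X_i$ not be a deterministic component. Without it, a noiseless node could sit forever at a repelling fixed point and emit nothing.

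**Theorem IV.1.** (a) *If $\lambda\le0$, then $\mathrm{DI}_i\to0$, and hence $\mathrm{DI}_{ij}\to0$ for all $j\ne i$.*

(b) *If $\lambda>0$ and Property E holds, then $\mathrm{DI}_i\to\lambda$ and*

$$\mathrm{DI}_{ij}\to\frac12\mathbb E\log\Big(1+\frac{c_j(x_0)^2}{J_0}\Big),\qquad J_t=\sum_{k\ge1}\frac{s_{t-k}}{(a_{t-1}\cdots a_{t-k})^2}.\tag{9}$$

*This limit is positive exactly on the active edges.*

The upper bounds will come from Lemma III.3. The lower bound of Section III is of no use here, since revealing $X(0)$ makes the quiet node predictable over any fixed window. We instead balance the entropy created by stretching against the entropy removed by observation and by folding. The following lemma will show that folding removes none in the limit.

**Lemma IV.2.** *Suppose $i$ has an active outgoing edge, and write the deterministic two-sided orbit as $x_t=(u_t,y_t)$. Then $x_0$ is almost surely a function of $x_1$ and $(y_t)_{t\le0}$.*

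*Proof.* The open set $\{s>0\}$ is covered by countably many boxes on which $u\mapsto g_S(u,y)$ is injective for each $y$. Fix one of positive measure. Almost surely it contains $x_{-t}$ for some $t\ge1$. Given such a $t$, the pair $(y_{-t},y_{-t+1})$ determines $x_{-t}$, and hence $x_1$. So the conditional law of $x_1$ given $\mathbf y=(y_t)_{t\in\mathbb Z}$ is purely atomic.

Take two copies $x,x'$ of the orbit that are conditionally independent given $\mathbf y$. The pair is stationary. The events $\{x_0=x_0'\}\subset\{x_1=x_1'\}$ therefore have equal probability, and coincide almost surely. Thus, given $\mathbf y$ and any atom of $x_1$, two independent copies of $x_0$ agree. So $x_0$ is a function of $(\mathbf y,x_1)$. Finally, $x_1$ determines $y_t$ for $t\ge1$. □

**Lemma IV.3.** *If $\lambda>0$ and Property E holds, then $\liminf\mathrm{DI}_i\ge\lambda$.*

*Proof.* We first label the branches of $g_i$. Choose a large constant $K$. For $x=(u,y)$ with $a(x)\ne0$, put $k(x)=\lceil\log_2(K/|a(x)|)\rceil\ge1$. Let $\ell(x)$ record $k(x)$ and the cell containing $u$ in a grid of mesh $2^{-k(x)}$. On a circle, the last cell may be shorter.

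For large $K$, the Lipschitz bound prevents $a(\cdot,y)$ from vanishing on this cell, and the image of the cell is too short to wrap around a circle. So $g_i(\cdot,y)$ is injective on each label class. Since $\mu(a=0)=0$, we can choose $K$ and the origin of the grids so that $\ell$ is continuous $\mu$-almost everywhere.

Give a label the probability $\pi$ proportional to $4^{-k}(1+\operatorname{dist}(\text{cell},0))^{-2}$. Then

$$-\log\pi(\ell(x))\le\text{const}\cdot\big(1+\log(L/|a(x)|)+\log(1+|u|)\big).$$

For small $\varepsilon$, the right side is uniformly integrable under $\mu_\varepsilon$. Indeed, the second moments are bounded, and $\log(L/|a|)\ge0$ converges in law with converging means. In particular, $\ell_t=\ell(X(t))$ has finite entropy.

Fix $\theta>0$. Merge all labels outside a large finite set $\mathcal F$, obtaining a finite label $\ell'$. By uniform integrability we can arrange that

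$$\limsup_{\varepsilon\to0} H(\ell_0\mid\ell_0')\le\limsup_{\varepsilon\to0}\mathbb E\big[-\log\pi(\ell_0);\ \ell_0\notin\mathcal F\big]\le\theta .$$

By Lemma IV.2 and martingale convergence, there is a $p$ with $H(\ell'(x_0)\mid u_1,y_{-p}^1)<\theta$ for the deterministic orbit. The conditional entropy of a finite variable is the infimum of its cross-entropies against continuous conditional probabilities bounded away from zero. It is therefore upper semicontinuous under convergence in law. Since $(X(-p),\dots,X(1))$ converges in law to $(x_{-p},\dots,x_1)$ and $\ell'$ is continuous almost everywhere, we get

$$\limsup_{\varepsilon\to0}H(\ell_0\mid U_1,Y_{-p}^1)\le2\theta .\tag{10}$$

Now fix $\varepsilon$, and put

$$b_t=h(U_t\mid Y_0^t),\qquad I_t=I(U_t;Y_{t+1}\mid Y_0^t),\qquad F_t=g_i(X(t)).$$

The number $I_t$ equals $h(Y_{t+1}|Y_0^t)$ minus the noise entropy. So it is finite and tends to $\mathrm{DI}_i$. If $b_t$ is finite, a change of variables on each label class gives

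$$h(F_t\mid Y_0^{t+1})=b_t-I_t+\lambda_\varepsilon-H(\ell_t\mid F_t,Y_0^{t+1}).$$

The variable $U_{t+1}$ is $F_t$ plus independent noise, possibly zero. Adding this noise cannot decrease the entropy or improve the knowledge of $\ell_t$. Hence

$$b_{t+1}\ge b_t-I_t+\lambda_\varepsilon-H(\ell_t\mid U_{t+1},Y_0^{t+1}).\tag{11}$$

Stationarity gives $b_t\le b_0$, and $b_0$ is finite by Property E and the moment assumption. So all $b_t$ are finite by induction. Sum (11) over $t<T$, divide by $T$, and let $T\to\infty$. This yields

$$\mathrm{DI}_i\ge\lambda_\varepsilon-H(\ell_0\mid U_1,Y_{-p}^1).$$

The lemma follows from (10), as $\theta$ is arbitrary. □

*Proof of Theorem IV.1.* Put $\alpha_t=a_0\cdots a_{t-1}$, with $\alpha_0=1$, and $\Sigma_t=\sum_{0\le k<t}s_k\alpha_k^2$. For $r=0$, the solution of (5) is $Q_t=\alpha_t^2/(1+\Sigma_t)$. We have $G_t(S)=\frac12\log(1+s_tQ_t)$, and the sum telescopes:

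$$\sum_{t<n}G_t(S)+\frac12\log(1+Q_n)=\frac12\log(1+\Sigma_n+\alpha_n^2).\tag{12}$$

After division by $n$, the right side is uniformly bounded, and it tends almost surely to $\max(\lambda,0)$ by Birkhoff's theorem. Lemma III.3 gives $\limsup\mathrm{DI}_i\le\max(\lambda,0)$. This proves (a). Together with Lemma IV.3, it also proves $\mathrm{DI}_i\to\lambda$ in (b).

Under the hypotheses of (b), ergodicity gives $0<J_t<\infty$ and $\Sigma_t\to\infty$ almost surely. The recursion $J_{t+1}=(J_t+s_t)/a_t^2$ yields

$$Q_tJ_t=\frac{J_0+\Sigma_t}{1+\Sigma_t}\to1 .$$

As $J_t$ is stationary, $\frac1n\log(1+Q_n)\to0$ in probability. By Birkhoff's theorem, $\frac1n\sum_{t<n}G_t(\{j\})$ tends almost surely to the expression in (9), which we call $d_j$. By (12), $\frac1n\sum_{t<n}G_t(S)\to\lambda$ in probability. All three sequences are uniformly bounded by (12), so their means converge as well. Lemma III.3 now gives

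$$\limsup\Delta_S(j)\le d_j,\qquad\limsup\Delta_S(S\setminus\{j\}\mid j)\le\lambda-d_j .$$

By the chain rule, the two quantities on the left add up to $\Delta_S(S)$, which tends to $\lambda$. Hence $\Delta_S(j)\to d_j$. Since $J_0<\infty$, we have $d_j>0$ exactly when $(i,j)$ is active. □

## V. Examples

For system (1) with the uniform stationary law, (8) and (9) can be evaluated by hand. With node 1 as the source, $a=2$ and $s=1$, so $P=2+\sqrt5$ and $J=\frac13$. With node 2 as the source, $a=s=1$, so $P=\frac{1+\sqrt5}2$ and $\lambda=0$. The results are as follows.

| | No noise | Equal noise, $\varepsilon\to0$ | Quiet source, $\varepsilon\to0$ |
|---|---|---|---|
| $\mathrm{DI}_{12}$ | $0$ | $\frac12\log(3+\sqrt5)$ | $\log2$ |
| $\mathrm{DI}_{21}$ | $0$ | $\log\frac{1+\sqrt5}{2}$ | $0$ |

For the Lorenz system studied in [1], with parameters $\sigma,\rho,\beta>0$, suppose that $g$ satisfies the assumptions of Section II and agrees near the support of $\mu$ with an Euler step of size $\tau$. With equal noise, Corollary III.5 gives

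$$\liminf_{\varepsilon\to0}\mathrm{DI}(y\to x\mid z)\ge\tfrac12\log(1+\tau^2\sigma^2),$$

whatever the measure $\mu$ is. On the other hand, the three conditional exponents are $\log|1-\tau\sigma|$, $\log|1-\tau|$ and $\log|1-\tau\beta|$, which are negative for small $\tau$. By Theorem IV.1, when $\mu$ is ergodic, making any one node quiet erases all of its outgoing edges in the limit.

These statements concern population values. They do not imply that an estimator with a fixed sample size can resolve fluctuations of order $\varepsilon$, so they are compatible with the finite-sample failure reported in [1].
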